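# Cut Ranks and Stochastic Realization of Gaussian Processes on Graphs with Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian graphical model can generate a given process only if, across every cut of its graph, the ranks of its edge couplings add up to at least the rank of the cross-covariance of the process. We determine for every graph, up to a factor polylogarithmic in the problem size, how far this condition is from being sufficient. In the worst case over nondegenerate processes and assignments of ranks to edges, the missing factor is the largest ratio of treewidth to square root of size among the minors of degree at most three. In particular, the condition is sufficient up to a polylogarithmic factor on planar graphs and on graphs excluding any fixed minor. Our realization is exact, is found by a randomized algorithm in polynomially many arithmetic operations, and loses only a polynomial factor in conditioning. Canonical correlations give a corresponding theory for approximation in total variation. On the cubic lattice with uniform edge ranks and side a power of two, the worst-case factor is of order $N^{1/6}$, where $N$ is the number of nodes.

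## 1 Introduction

Stochastic realization asks for a Markov model, with hidden states as small as possible, whose output has prescribed statistics. For Gaussian time series the answer is classical. The state dimension is the rank of the covariance between past and future, and canonical correlations indicate what is lost by using a smaller state [1]. The same principle guides the design of multiscale models on trees [2, 3].

Wainwright, Sudderth and Willsky [4] showed by example that one extra edge can remove much of the error of a tree model, and gave an estimation algorithm for graphs with cycles. They identified a realization theory for such graphs as a goal. The difficulty is that an edge on a cycle separates nothing. Each cut bounds a sum of edge ranks from below, but no cut says what an individual edge should carry.

This paper determines when these lower bounds can nearly be attained. Let $\mathrm{tw}$ denote treewidth, and define

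$$\sigma(G)=\max\left\{\frac{\mathrm{tw}(H)+1}{\sqrt{|V(H)|}}\;:\;H\text{ is a minor of }G\text{ with maximum degree at most }3\right\}.$$

Suppose that a nondegenerate process satisfies the cut bounds for a proposed list of edge ranks. We show that it has an exact realization after these ranks are multiplied by $O(\sigma(G)\log^5 n)$, where $n$ is the number of nodes plus the dimension of the process (Theorem 1). Conversely, on every graph some list and some process require a factor $\Omega(\sigma(G))$ (Theorem 2). Since $\sigma$ is bounded on planar graphs, the classical rank principle holds there up to logarithmic factors. We then treat approximate realization (Theorem 3) and obtain sharper bounds on lattices.

## 2 Realization fundamentals

### 2.1 Problem formulation

Let $G$ be a simple graph with node set $V$, where $N=|V|\ge2$. The target is a process $y=(y_v)_{v\in V}\sim\mathcal N(0,P)$ with $P\succ0$. The subvectors $y_v$ may have any lengths, and are empty at auxiliary nodes. The process is *scalar* if all have length one. Put $n=N+\dim y$ and $Q=P^{-1}$.

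A *model* on $G$ is a process $x=(x_v)\sim\mathcal N(0,J^{-1})$ with $J\succ0$ and $J_{vw}=0$ for distinct nonadjacent nodes. Its *output* consists of a designated subvector of each state $x_v$. It *realizes* $y$ if the output has covariance $P$. A *budget* $u$ assigns a nonnegative integer to each edge. A model *fits* $\gamma u$ if $\operatorname{rank}J_{vw}\le\gamma u_{vw}$ on every edge.

Edge ranks control state dimensions. The directions of $x_v$ seen neither by the output nor by any $J_{wv}$, $w\ne v$, can be integrated out in orthonormal coordinates. This affects only $J_{vv}$, does not increase the condition number, and leaves

$$\dim x_v\le \dim y_v+\sum_{w\ne v}\operatorname{rank}J_{vw}.\tag{1}$$

In the other direction, $\operatorname{rank}J_{vw}\le\dim x_v$.

For $S\subset V$, let $u(\partial S)$ be the total budget of the edges leaving $S$. The identity $P_{SS}Q_{S,S^c}=-P_{S,S^c}Q_{S^c,S^c}$ shows that inverting a positive definite matrix preserves the rank of an off-diagonal block. Applying this to $J$, we see that a realization fitting $u$ can exist only under the *cut condition*

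$$\operatorname{rank}P_{S,S^c}\le u(\partial S)\qquad\text{for all }S\subset V.\tag{2}$$

### 2.2 Role of graph structure

Earlier methods for Gaussian models with cycles add selected edges to a tree [4, 5] or fit sparse structure within each scale [6]. They do not compare the result with the smallest possible model. Bounds like (2) are standard for codes on graphs [7]. The closest work is that of Chandrasekaran, Epperly and Govindarajan [8]. They study (2) for general matrices under the name graph-induced rank structure, ask how it relates to the existence of small representations, and analyze the single cycle. For general quantum states on a two-dimensional lattice, the analogous area law does not imply a small representation [9].

Three estimates indicate the range of $\sigma$:

- If $G$ has no complete minor on $k$ nodes, its $m$-node minors have treewidth $O(k^{3/2}\sqrt m)$ [10]. Hence $\sigma(G)=O(k^{3/2})$.
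- If $G$ is a tree with $E$ extra edges, its $m$-node minors have $\mathrm{tw}+1\le\min(m,E+2)$. Hence $\sigma(G)\le\sqrt{E+2}$.
- Every graph has $1\le\sigma(G)\le\sqrt N$.

Expanders attain the last two upper bounds up to constants. We will use the underlying fact: there is an absolute $\beta\in(0,1]$ such that, for each $m\ge2$, some $m$-node graph of maximum degree at most three has treewidth at least $\beta m$ (see [11]).

## 3 Realization algorithm

The algorithm first writes $Q$ as a hierarchy of dense couplings among hidden variables. It then implements each coupling on a family of subtrees of $G$ that meet pairwise. The parameter $\sigma(G)$ bounds the cost of making them meet.

We identify symmetric matrices with quadratic forms. A form $F(x,z)$ *extends* a form $\Phi(x)$, which may be indefinite, if $F_{zz}\succ0$ and $\min_zF(x,z)=\Phi(x)$. Equivalently,

$$F=\Phi(x)+(z-Lx)^TF_{zz}(z-Lx),\qquad L=-F_{zz}^{-1}F_{zx}.$$

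Extensions can be composed, and can be added if their new variables are disjoint. If $\Phi\succ0$, then $F\succ0$ and

$$\|F^{-1}\|\le(1+\|L\|)^2\max\{\|\Phi^{-1}\|,\|F_{zz}^{-1}\|\}.\tag{3}$$

Marginalization takes Schur complements, so a model realizes $y$ precisely when $J$ extends $Q$. By rescaling, we assume in this section that $\|Q\|=1$.

### 3.1 Calculation of hidden states

A *hierarchy* is a rooted tree of subsets of $V$, called clusters. Its root is $V$, its leaves are the singletons, and every nonleaf cluster is partitioned by its two or more children. There are fewer than $2N$ clusters. The next result starts from the nested bases used for hierarchically semiseparable matrices [12].

**Proposition 1.** Given a hierarchy of height $h$, there are new vectors of variables $a_S$, of length $\operatorname{rank}P_{S,S^c}$, and an extension of $Q$ of the form

$$F=\sum_v\Phi_v(y_v,a_{\{v\}})+\sum_{S\text{ nonleaf}}K_S\big(a_S,(a_D)_{D\text{ child of }S}\big).\tag{4}$$

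Here $a_V$ is empty. The form $F$ and its displayed terms have norm $2^{O(h)}$, and $\|F^{-1}\|\le2^{O(h)}\|Q^{-1}\|$.

*Proof.* Let the columns of $U_S$ be an orthonormal basis for the range of $Q_{S,S^c}$. Put $\xi_S=U_S^Ty_S$, and let $\eta_S$ stack the $\xi_D$ over the children $D$ of $S$. Since $Q_{D,S^c}$ consists of columns of $Q_{D,D^c}$, the range of $U_S$ lies in the direct sum of the ranges of the $U_D$. Thus $\xi_S=R_S\eta_S$ with $\|R_S\|\le1$. The terms of $Q$ joining different children of $S$ depend only on $\eta_S$, so

$$Q=\sum_vy_v^TQ_{vv}y_v+\sum_{S\text{ nonleaf}}X_S(\eta_S).$$

Each $X_S$ is a difference of positive semidefinite matrices of norm at most one, so $\|X_S\|\le1$.

We process the clusters from the root down. A nonleaf cluster $S$ at depth $\ell$ holds a form

$$\Phi_S=\eta_S^TA\eta_S+2\eta_S^TBa_S+a_S^TA'a_S,\qquad\|\Phi_S\|\le\lambda/2,\quad\lambda=2\cdot6^\ell,$$

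starting with $\Phi_V=X_V$. Introduce $a=(a_D)_D$ and add the term

$$z^T(\lambda I-A)^{-1}z,\qquad z=\lambda a+Ba_S-(\lambda I-A)\eta_S.$$

This is an extension. Expanding shows that the sum equals $\lambda\|a-\eta_S\|^2+K_S$, where

$$K_S=a_S^TA'a_S+(\lambda a+Ba_S)^T(\lambda I-A)^{-1}(\lambda a+Ba_S)-\lambda\|a\|^2 .$$

Give a nonleaf child $D$ the form $\Phi_D=\lambda\|a_D-R_D\eta_D\|^2+X_D$. Give a leaf $D=\{v\}$ the form $\Phi_v=\lambda\|a_D-\xi_D\|^2+y_v^TQ_{vv}y_v$. These have norm at most $2\lambda+1\le3\lambda$, so the induction continues and produces (4).

Clusters at the same depth involve disjoint variables. Together they give one extension, whose new block has eigenvalues in $[2\lambda/3,2\lambda]$. Its minimizer is $a=\eta_S-(A\eta_S+Ba_S)/\lambda$, so $\|L\|\le3/2$. Each depth therefore adds a form of norm $O(6^\ell)$ and, by (3), multiplies the bound on the inverse by a constant. ∎

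Now suppose that (2) holds for the clusters. For each cluster $S$ and edge $e\in\partial S$, create $u_e$ *ports* of $S$ at the endpoint of $e$ inside $S$. Place the coordinates of $a_S$ at distinct ports of $S$. Each $\Phi_v$ then involves only variables at $v$.

Let $\nu_S(v)$ count the ports at $v$ belonging to children of $S$. An edge leaving $S$ also leaves a child, so

$$K_S\text{ has at most }2\nu_S(v)\text{ scalar arguments at node }v.\tag{5}$$

### 3.2 Calculation of local couplings

The arguments of $K_S$ may be far apart in $G$. Exact copies of them cannot be passed along edges, because the model must be nondegenerate. We use noisy copies, ordered so that the effect of the noise can be cancelled exactly.

**Proposition 2.** Let scalar variables $w_1,\dots,w_b$ be placed at nodes of $G$. Let $T_i$ be a subtree of $G$ containing the node of $w_i$, and suppose that any two of these trees share a node. Then every quadratic form $K(w)$ has an extension that couples only variables at equal or adjacent nodes. Its rank across an edge is at most twice the number of trees containing that edge.

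If $|K_{ij}|\le M$ with $M\ge1$, the extension is obtained in two stages, each having coefficients of size $(bNM)^{O(1)}$ and a new block $\succeq N^{-2}I$.

*Proof.* Root $T_i$ at the node of $w_i$, and choose a node $v_{ij}\in T_i\cap T_j$ for $j<i$.

*First stage.* Place a new variable $p_{j,v}$ at each nonroot node $v$ of $T_j$. At the root, let $p_{j,v}$ mean $w_j$. With $\lambda=4bNM$ and coefficients $k_{ij}$ to be chosen, set

$$F_1=\sum_ik_{ii}w_i^2+\lambda\sum_j\sum_{vv'\in T_j}(p_{j,v}-p_{j,v'})^2+2\sum_iw_i\ell_i,\qquad \ell_i=\sum_{j<i}k_{ij}\,p_{j,v_{ij}}.$$

The increments of $p_j$ along the edges of $T_j$ are free variables. Minimizing over them gives

$$\sum_ik_{ii}w_i^2+2\sum_{j<i}k_{ij}w_iw_j-\frac1\lambda\sum_j\sum_{e\in T_j}\Big(\sum_{i>j:\ v_{ij}\text{ below }e}k_{ij}w_i\Big)^2 .$$

Let $m_j(i,i')\le N$ count the edges of $T_j$ above both $v_{ij}$ and $v_{i'j}$. The minimum equals $K$ if

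$$k_{ii'}=K_{ii'}+\frac1\lambda\sum_{j<i'}m_j(i,i')\,k_{ij}k_{i'j}\qquad(i\ge i').$$

The right side uses only columns $j<i'$, so this recursion defines $k$. By induction, $|k_{ii'}|\le M+4bNM^2/\lambda=2M$.

*Second stage.* Only the terms $2w_i\ell_i$ remain nonlocal. Write $\ell_i=\sum_{v\in T_i}\ell_{i,v}$, where $\ell_{i,v}$ involves variables at $v$. For each $v\in T_i$, introduce $g_{i,v}$ and place it at the parent of $v$, or at $v$ itself if $v$ is the root. Put

$$\delta_{i,v}=g_{i,v}-\ell_{i,v}-\sum_{v'\text{ child of }v}g_{i,v'}.$$

Since $g_{i,\mathrm{root}}=\ell_i+\sum_v\delta_{i,v}$,

$$2w_i\ell_i+\sum_v(\delta_{i,v}+w_i)^2=2w_ig_{i,\mathrm{root}}+|V(T_i)|\,w_i^2+\sum_v\delta_{i,v}^2 .$$

The change of variables from $g$ to $\delta$ is unit triangular, so the left side extends $2w_i\ell_i$. On the right side, the only couplings between different nodes join the single variable $g_{i,v}$ to variables at $v$. Each stage thus contributes rank at most one per tree edge.

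In both stages, the new block for a tree is $Z^TZ$ times a scalar at least one, where $Z^{-1}$ is a zero-one matrix of order at most $N$. This block is $\succeq N^{-2}I$. ∎

### 3.3 Selection of embedded trees

We build the trees from random paths, as Grohe and Marx [11] do for brambles. The next lemma shows that few paths are needed. Its first step adapts the idea of Biswal, Lee and Rao [13] that a flow with few intersections yields a minor.

Fix a distribution $\pi$ on $V$ and, for each ordered pair in its support, a distribution on paths joining that pair. Paths with a single node are allowed. Let $\mu$ be the law of the path whose endpoints are drawn independently from $\pi$. Two paths *meet* if they share a node.

**Lemma 1.** Write $\sigma=\sigma(G)$ and $s=\lceil\sigma\rceil$. Draw two independent lists of $s$ independent paths from $\mu$. With probability at least an absolute constant, a path of the first list meets a path of the second.

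*Proof.* Put $c=\beta^3/200$. Let $\mathcal B$ be any set of paths with $\mu(\mathcal B)\le c$. Let $p$ be the probability that two independent paths both lie outside $\mathcal B$ and meet. We first claim that

$$p\ge c/\sigma^2.\tag{6}$$

Suppose not. Take a graph $H_0$ with $m=\lceil5\sigma^2/\beta^2\rceil$ nodes, degree at most three, and treewidth at least $\beta m$. Subdivide each edge into three segments, giving at most $5m$ segments. Map the nodes of the subdivided graph independently into $V$ according to $\pi$, and draw a path for each segment. Segments with no common endpoint receive independent samples from $\mu$.

A *defect* is a segment whose path lies in $\mathcal B$, or a pair of segments with no common endpoint whose paths lie outside $\mathcal B$ and meet. Since $m\le6\sigma^2/\beta^2$, the expected number of defects is at most

$$5mc+13m^2c/\sigma^2\le\beta m/2.$$

Fix an outcome with at most this many. For each defect, delete one endpoint of an edge of $H_0$ involved in it. Then discard isolated nodes. Deleting a node lowers treewidth by at most one, so the remaining graph $H$ has treewidth at least $\beta m/2$.

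For each node of $H$, take the union of the paths of its surviving incident segments. These unions are connected and pairwise disjoint. The middle path of an edge of $H$ joins the unions at its two ends, and avoids all other unions and middle paths. Hence $H$ is a minor of $G$. This gives $\sigma\ge\beta\sqrt m/2>\sigma$, a contradiction that proves (6).

Now let $\mathcal B$ consist of the paths that meet a fresh sample with probability greater than $1/\sigma$. If $\mu(\mathcal B)>c$, the first path of the first list already meets the second list with probability at least $c(1-e^{-1})$.

Otherwise, let $X$ count the meeting pairs, one path from each list, with both paths outside $\mathcal B$. By (6), $\mathbb EX=s^2p\ge c$. Two distinct pairs with a common member are both counted with probability at most $p/\sigma$. Therefore

$$\mathbb EX^2\le(\mathbb EX)^2+\mathbb EX+2s^2(s-1)p/\sigma\le(\mathbb EX)^2+3\,\mathbb EX,$$

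and $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge c/(c+3)$. ∎

To spread the paths over the graph, we use Räcke's decomposition theorem [14], in the constructive version of Harrelson, Hildrum and Rao [15].

**Decomposition theorem [14, 15].** For a graph with edge capacities $u$, one can compute in polynomial time a hierarchy of height $h=O(\log N)$ with the following property. Suppose that demands are given between pairs of nodes, and that each cluster $S$ separates total demand at most $u(\partial S)$. Then all demands can be routed simultaneously and fractionally with load at most $\alpha u_e$ on each edge, where $\alpha=O(\log^3N)$.

If the edges of positive capacity form a disconnected graph, we apply the theorem to each component and make the components the children of the root.

### 3.4 Results

**Theorem 1.** There is an absolute constant $C$ with the following property. If $P\succ0$ satisfies (2) for a budget $u$ on any graph $G$, then it has an exact realization fitting $\gamma u$, where

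$$\gamma=C\,\sigma(G)\log^5n,\qquad \operatorname{cond}(J)\le n^{C}\operatorname{cond}(P).$$

A randomized algorithm finds it with high probability in $n^{O(1)}$ real arithmetic operations, including square roots. Condition (2) is needed only on the clusters of one hierarchy, which depends on $G$, $u$ and $n$ alone.

*Proof.* Replace $u_e$ by $\min(u_e,n)$, which preserves (2). Take the hierarchy of the decomposition theorem, apply Proposition 1, and place the variables at ports.

For a nonleaf cluster $S$, put $b_S=\sum_v\nu_S(v)$. If $b_S=0$, then $K_S$ has no arguments. Otherwise set $\pi_S=\nu_S/b_S$ and create demand $b_S\pi_S(v)\pi_S(v')$ for each ordered pair $(v,v')$.

A cluster $D$ separates demands of $S$ only if $S$ is a proper ancestor of $D$. The separated amount is then at most $2\sum_{v\in D}\nu_S(v)\le2u(\partial D)$, because each edge counted in the sum leaves $D$. Hence all demands together can be routed with loads at most $2h\alpha u_e$, and linear programming finds such a routing. It defines path laws $\mu_S$, as in Lemma 1, satisfying

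$$\sum_Sb_S\,\mu_S(\text{path uses }e)\le2h\alpha u_e.\tag{7}$$

Let $t=\lceil C_1\sigma(G)\log n\rceil$ for a large constant $C_1$. Treat each scalar argument of each $K_S$ independently, as follows. Let $v_0$ be its node, draw $v_1,\dots,v_{2t}$ independently from $\pi_S$, and draw a routing path between each consecutive pair. Its tree is a spanning tree of the union of these $2t$ paths.

The even-numbered paths are $t$ independent samples from $\mu_S$. Split them into lists of length $\lceil\sigma(G)\rceil$ and apply Lemma 1. Two trees for the same $K_S$ then fail to meet with probability $n^{-\Omega(C_1)}$. There are $n^{O(1)}$ pairs, so with high probability all of them meet.

By (5), the paths in any one position of the chains for $K_S$, including the first position, use $e$ at most $2b_S\,\mu_S(\text{path uses }e)$ times in expectation. By (7), the odd-numbered paths of all chains put expected load at most $4th\alpha u_e$ on $e$, and so do the even-numbered paths. Within each class the paths are independent. Chernoff's bound shows that, with high probability, every edge lies in at most $16th\alpha u_e$ trees. Edges with $u_e=0$ are never used.

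Apply Proposition 2 to each $K_S$ in (4). The result is an extension $J$ of $Q$, hence positive definite. It has the sparsity of $G$, and its edge ranks are at most $32th\alpha u_e\le\gamma u_e$. Its size and norm are $n^{O(1)}$, because $h=O(\log N)$. Proposition 1 and two applications of (3) give $\|J^{-1}\|\le n^{O(1)}\|Q^{-1}\|$.

All steps are explicit. The algorithm need not know $\sigma(G)$, since it can double $t$ until the intersections and load bounds hold. ∎

**Corollary 1.** Let $G$ be connected, have bounded degree, and exclude a fixed minor. For a nondegenerate scalar process, put

$$r^*=\max_{\emptyset\ne S\ne V}\frac{\operatorname{rank}P_{S,S^c}}{|\partial S|}.$$

Every realization has a state of dimension at least $\max(1,r^*)$. The algorithm finds a realization with all state dimensions $O((1+r^*)\log^5N)$.

*Proof.* The lower bound follows from (2). The hierarchy for $u\equiv1$ serves for every constant budget. Take the least positive constant budget satisfying (2) on its clusters, and apply Theorem 1 and (1). ∎

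## 4 Modeling power of graphs with cycles

### 4.1 Limits of the cut condition

We next show that the factor $\sigma(G)$ is necessary. As in [9], the argument compares the number of parameters in a model with the supply of admissible targets.

**Theorem 2.** Suppose that $G$ contains a subdivision of an $m$-node graph $H$ of degree at most $\Delta$. Let $u$ equal one on the edges of the subdivision and zero elsewhere, and put $\tau=(\mathrm{tw}(H)+1)/\sqrt m$. There is $c_\Delta>0$ such that the following hold for integers $r\ge1$.

(a) If $r\le c_\Delta\tau$, some scalar process satisfying (2), with $\operatorname{cond}(P)\le3$, has no realization fitting $ru$.

(b) If $r\le c_\Delta\tau/\sqrt{\log N}$, some such process is at total variation distance greater than $1/2$ from the output of every model fitting $ru$.

*Proof.* Implied constants may depend on $\Delta$. The graph $H$ has a *well-linked* set $W$ of size $b=\Omega(\mathrm{tw}(H)+1)$ [16]. This means that any two disjoint subsets of $W$ of equal size are joined by that many disjoint paths. Consequently

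$$u(\partial S)\ge\min(|W\cap S|,|W\setminus S|)\qquad\text{for all }S\subset V.$$

Thus (2) holds for every scalar process that has arbitrary covariance on $W$ and independent standard entries elsewhere. By taking $c_\Delta$ small, we may assume that $b$ is large.

Given a model fitting $ru$, integrate out all nodes except those of $H$. A subdivided edge becomes a coupling of rank at most $r$, since the new block has one of the original edge blocks as a factor. By (1) and padding, all states may be taken to have dimension $d=(\Delta+1)r$. Write each edge block as a product of $d\times r$ and $r\times d$ matrices. The output covariance on $W$ is then a rational function of $k=O(mr^2)$ parameters.

If $k<b(b+1)/2$, its image has measure zero. This proves (a), because $b=\Omega(\tau\sqrt m)$.

For (b), put $M=\binom b2$. At least half of the $2^M$ symmetric matrices $Z$ with zero diagonal and other entries $\pm1$ satisfy $\|Z\|\le C_0\sqrt b$, for an absolute $C_0$. For each of these, take $P_W=I+Z/(2C_0\sqrt b)$.

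Suppose that $\mathcal N(0,\tilde P)$ is within distance $1/2$ of $\mathcal N(0,P_W)$. Their Hellinger affinity is then at least $1/2$. In terms of the eigenvalues $\lambda_i$ of $P_W^{-1}\tilde P$, this says

$$\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\le\log4.$$

Each term is nonnegative, so the $\lambda_i$ lie in a fixed compact subset of $(0,\infty)$ and $\sum_i(\lambda_i-1)^2=O(1)$. Hence $\|\tilde P-P_W\|_F=O(1)$. The off-diagonal signs of $\tilde P$ therefore differ from those of $Z$ in only $O(b)$ positions.

For a model, these are the signs of $M$ cofactors of $J$, which are polynomials of degree at most $2dm$ in the parameters. Warren's theorem, in the version allowing zero signs [17], bounds the number of sign patterns of $M$ polynomials of degree at most $D$ in $k$ variables by $(O(DM))^k$. Here this is $N^{O(k)}$. If every target could be approximated, we would have

$$2^{M-1}\le N^{O(k)}(M+1)^{O(b)}.$$

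Since $b\le m$, this gives $b^2=O(mr^2\log N)$, which is false for small $c_\Delta$. ∎

Every minor of degree at most three occurs as a subdivision, so we may take $\tau=\sigma(G)$. The worst-case factor over budgets and processes therefore lies between $\Omega(\sigma(G))$ and $O(\sigma(G)\log^5n)$. Over all trees with $E\ge1$ extra edges, the class emphasized in [4], it is $\sqrt E$ up to logarithmic factors.

### 4.2 Fidelity of approximate models

Cross-covariances often have full rank but few significant directions. Let $\rho_1(S)\ge\rho_2(S)\ge\cdots$ be the canonical correlations between $y_S$ and $y_{S^c}$. These are the singular values of $P_{SS}^{-1/2}P_{S,S^c}P_{S^c,S^c}^{-1/2}$, followed by zeros. Define

$$\epsilon(u)=\max_S\rho_{u(\partial S)+1}(S),$$

so that (2) says $\epsilon(u)=0$. The following bounds do not depend on the condition number of $P$.

**Theorem 3.** Let $P\succ0$, let $u$ be any budget, and let $\gamma$ be as in Theorem 1. Every model fitting $u$ has output at total variation distance at least $\epsilon(u)/\pi$ from $y$. Some model fitting $\gamma u$ has output at distance at most $2n^{3/2}\epsilon(u)$.

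*Proof.* For the lower bound, fix $S$ with $\rho_{r+1}(S)>0$, where $r=u(\partial S)$. Let $\zeta$ and $\zeta'$ be the first $r+1$ canonical variates of $y$ on the two sides. Under the model, their cross-covariance has rank at most $r$. So there is a unit vector $a$ for which $a^T\zeta$ and $a^T\zeta'$ are independent, and have equal signs with probability $1/2$. Under the target, their correlation is some $\rho\ge\rho_{r+1}(S)$. The same event then has probability $1/2+\arcsin(\rho)/\pi\ge1/2+\rho/\pi$.

For the upper bound, we may assume $\epsilon=\epsilon(u)\le1/2$. Let $p$ be the law of $y$, and take the hierarchy of Theorem 1. For a nonroot cluster $S$, define a Markov kernel $\mathcal R_S$ as follows. It keeps $y_{S^c}$ and the first $u(\partial S)$ canonical coordinates of $y_S$, and replaces any remaining canonical coordinates of $y_S$ by fresh standard Gaussians. The coordinates are always those computed under $p$. Then

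$$\mathrm{KL}(p\,\|\,\mathcal R_Sp)=-\frac12\sum_{i>u(\partial S)}\ln\big(1-\rho_i(S)^2\big)\le n\epsilon^2 .$$

By Pinsker's inequality, $\mathcal R_Sp$ is within $\sqrt n\,\epsilon$ of $p$.

Apply all these kernels to $p$, with parents before children. Markov kernels contract total variation, so by telescoping the resulting law $q$ is within $2N\sqrt n\,\epsilon$ of $p$. Each kernel takes nondegenerate centered Gaussians to nondegenerate centered Gaussians.

Immediately after $\mathcal R_S$, the cross-covariance across $S$ has rank at most $u(\partial S)$. Every later kernel acts linearly, with independent noise, entirely inside or entirely outside $S$. It cannot raise that rank. Hence $q$ satisfies (2) on all clusters, and Theorem 1 realizes it exactly. ∎

### 4.3 Application to lattice models

On lattices the trees can be written down directly. The layout is related to the embedding of multiscale tensor networks into lattices in [18].

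**Proposition 3.** Let $G$ be a square or cubic lattice whose side is a power of two. Suppose that $P\succ0$ satisfies (2), with $u\equiv r$, on the dyadic squares or cubes. Then it has an exact realization with edge ranks $O(r\log N)$ in two dimensions and $O(rN^{1/6})$ in three. The factor $N^{1/6}$ is optimal up to a constant, already for $r=1$ and scalar processes satisfying (2) on all sets.

*Proof.* Use the dyadic hierarchy. In a cluster of side $s$, give the nodes coordinates in $\{0,\dots,s-1\}$, and call a node an *anchor* if its coordinates sum to zero modulo $s$. Each axis-parallel line of the cluster contains exactly one anchor. Every argument of $K_S$ sits at a port. Assign it to the anchor on the line through that port in the direction of the port's edge. Each anchor receives $O(r)$ arguments.

In two dimensions, give an argument the row and column through its anchor. Any two such trees meet, and each edge is used by one anchor. Proposition 2 costs $O(r)$ at each of the $O(\log N)$ levels.

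In three dimensions, split the binary digits of the third coordinate as evenly as possible into high and low parts. For the anchor $(i,j,k)$, take a spanning tree of the union of:

- the three lines through the anchor;
- the lines $(\cdot,j,k')$ for which $k'$ has the same high part as $k$;
- the lines $(i,\cdot,k')$ for which $k'$ has the same low part as $k$.

The trees of two anchors meet in the plane whose third coordinate combines the high part of one with the low part of the other. Each edge is used by $O(\sqrt s)$ anchors. Summing $O(r\sqrt s)$ over dyadic $s\le N^{1/3}$ gives $O(rN^{1/6})$.

The cubic lattice has treewidth $\Omega(N^{2/3})$, so Theorem 2(a) with $H=G$ proves optimality. ∎

As an example, consider a scalar field on the square lattice, scaled so that $P\succeq I$. Assume that its covariance is smooth away from the diagonal in the following sense, for some $A\ge1$ and fixed $\theta<1$. For every dyadic square $B$, every node $w$ outside the concentric triple $3B$, and every degree $p$, the function $v\mapsto P_{vw}$ is uniformly within $A\theta^p$ of a polynomial of degree $p$ on $B$. The field need not be stationary or Markov.

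A proper dyadic square $S$ of side $s$ has $|\partial S|\ge s$. Partition it into the maximal dyadic squares $B$ with $3B\subset S$ and the remaining single nodes. There are $O(s/2^j)$ pieces of side $2^j$, hence $O(s)$ in total. Thus $P_{S,S^c}$ is within $NA\theta^p$ in norm of a matrix of rank $O(p^2s)$. Since $P\succeq I$, the canonical correlations beyond this rank are at most $NA\theta^p$.

Now apply the resampling in Theorem 3 to the dyadic hierarchy, followed by Proposition 3. For any $\delta\in(0,1/2)$, the field is within total variation $\delta$ of the output of a nearest-neighbor model with state dimension

$$O\big(\log N\,\log^2(NA/\delta)\big).$$

## 5 Discussion

We have determined, up to polylogarithmic factors and in the worst case over budgets, when ranks of cross-covariances govern Gaussian realization on a graph. They do so whenever a fixed minor is excluded, and canonical correlations then bound the attainable fidelity from both sides. The obstruction is a sparse minor whose treewidth greatly exceeds the square root of its size. Such a minor has enough capacity across its cuts to admit more covariances than its local parameters can describe.

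Three questions remain. First, the logarithmic factors in Theorem 1 are unlikely to be optimal, and we do not know whether a constant suffices on all planar graphs. Second, Theorem 2 chooses the budget, so it does not identify the factor for every prescribed budget on a general graph. Third, small states make each mean update of the embedded trees algorithm [4] inexpensive, but we have not shown that our realizations need few iterations. A construction that also controls the convergence rate would connect these results directly to the total cost of estimation.
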